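\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\title{Recovery of the unmodified target in model reference adaptive control
of state and input constrained linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
An adaptive controller can respect state and input bounds by altering its
reference whenever the actuator saturates. For linear plants with matched
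uncertainty, Chattopadhyay, Sukumar and Natarajan proved that the plant then
converges to the altered target. This article determines what happens relative
to the original target, under an offline condition on the actuator that is
weaker than theirs. The plant may be unstable and no excitation is needed. For
uniformly continuous references and initial errors in a prescribed ellipsoid,
a small change to their controller enforces both constraints and tracks the
original target asymptotically whenever any admissible input can do so.
Otherwise the asymptotic error obeys an explicit bound, whose constant is shown
to be optimal on first-order plants. Under their own offline condition, the same
conclusions hold for their controller without any change. We also obtain these
conclusions by output feedback, for minimum-phase plants of any relative degree
and sufficiently small initial errors. Measurements are assumed to be exact.
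\end{abstract}

\section{Introduction}\label{sec1}

The target system in model reference adaptive control (MRAC) describes the
behavior that the designer wants. When the actuator is too weak to produce this
behavior, a common remedy is to drive the target with a modified reference that
the plant can follow. Convergence to the modified target is useful only if that
target stays near the original one. This is not automatic. The modification is
generated inside the feedback loop from possibly wrong parameter estimates, and
it could sustain itself after the need for it has passed.

Reference modification goes back to the conditioning technique \cite{Hanus}.
Adaptive versions were developed in \cite{KaAn,JoCa,LaHo}. State constraints
have been treated with barrier Lyapunov functions (BLFs) \cite{Tee,LAf}, also
together with saturation \cite{GhBh,GhBh2}, and with control barrier functions
\cite{AuAn,Fisher}. For known linear plants, the feasibility of a barrier-based
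governor is characterized in \cite{Yoon}, and output feedback under constraints
is studied in \cite{Menner}. Adaptive output feedback with actuator limits is
considered in \cite{Gaudio}.

Our starting point is the main theorem of Chattopadhyay, Sukumar and Natarajan
\cite[Theorem 2]{CSN}. They combine a BLF with reference modification and prove
that both constraints hold and that the plant converges to the modified target.
Their hypothesis is an inequality along the closed-loop trajectory, which they
guarantee in advance by the test
\begin{equation}\label{eq:oldtest}
M_u\ \ge\ M_KM_x-m_lf_M .
\end{equation}
Here $M_u$, $M_x$ and $f_M$ bound the input, the state and the reference, and
$M_K$, $m_l$, $M_l$ bound the ideal gains. For the original target, their
theorem says that the asymptotic error tends to zero as $M_u\to\infty$. The
estimate in their proof vanishes only if $M_u\ge M_KM_x+M_lf_M$, a level at
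which the input is never clipped. They measure the full state and leave output
feedback for future work.

The closest results on recovering the original target come from the anti-windup
literature. For known plants, including exponentially unstable ones, recovery is
achieved by a compensator built from the plant model \cite{TeKa,GaTeZa}. For
MRAC, Turner \cite{Turner} and Sofrony, Turner and Richards \cite{SoTuRi} give
conditions under which the original target is recovered when the ideal input
eventually lies within the actuator limits. These adaptive results concern
open-loop stable plants and impose no state constraint.

This discussion leads to three questions.
\begin{enumerate}
\item Does the plant return to the original target? Suppose that the offline
condition in Assumption~\ref{as:act}, which is weaker than \eqref{eq:oldtest},
holds. For uniformly continuous references and initial errors in the ellipsoid
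used in \cite{CSN}, Theorem~\ref{th:main} gives a controller for which it does
so exactly when the asymptotic peak of the ideal input is at most $M_u$. No
admissible input succeeds in any other case. Under \eqref{eq:oldtest}, this
controller coincides with that of \cite{CSN}.
\item How large is the error when exact tracking is impossible? Under the same
hypotheses we prove the explicit bound \eqref{eq:bound}. On first-order plants,
no causal controller that tracks all feasible references has a better constant
(Proposition~\ref{pr:sharp}).
\item Must the whole state be measured? For minimum-phase plants of any relative
degree and sufficiently small initial errors, Theorem~\ref{th:out} gives the
same conclusions by output feedback, with the same actuator. The constraint is
enforced on the whole state, including its unmeasured part.
\end{enumerate}
We also extend the state feedback result to several inputs with a diagonal
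input gain. The main new step is Lemma~\ref{lm:key}, a contraction argument for
the modified reference in which the parameter estimates play no role.

Section~\ref{sec2} formulates the problem. Section~\ref{sec3} proves the
contraction lemma and the matching limitations. Sections~\ref{sec4} and
\ref{sec5} treat state feedback and output feedback. Section~\ref{sec6}
evaluates our conditions on the example of \cite{CSN}, and Section~\ref{sec7}
concludes.

\medskip\noindent
\textit{Notations:} $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_{L^2}$ and
$\|\cdot\|_{L^\infty}$ are signal norms. We write
$\sat_a(v)=\max\{-a,\min\{a,v\}\}$. The symbol $o(1)$ and all upper limits refer
to $t\to\infty$. For a stable proper transfer function $G$, $G[v]$ is the
response of a minimal realization to $v$ from zero initial state. We use
Barbalat's lemma in the following form: if $v(t)$ has a finite limit and
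$\dot v$ is uniformly continuous, then $\dot v(t)\to0$.

\section{Problem Statement}\label{sec2}

As in \cite{CSN}, the plant and the target system are
\begin{align}
\dot X&=AX+B\lambda u, & X(0)&=X_0,\label{eq:plant0}\\
\dot X_m&=A_mX_m+B_mf, & X_m(0)&=X_{m_0},\label{eq:target}
\end{align}
with states in $\R^n$, scalar inputs and $B_m\ne0$. The matrix $A$ and the
scalar $\lambda$ are unknown, and the sign of $\lambda$ is known. Given
$M_x,M_u>0$, the constraints are
\begin{equation}\label{eq:constraints}
\|X(t)\|<M_x,\qquad |u(t)|\le M_u\qquad\forall\,t\ge0 .
\end{equation}
The first two assumptions are taken from \cite{CSN}.

\begin{assumption}\label{as:match}
There are $K\in\R^n$ and $l\in\R$ with $A_m-A=B\lambda K^\top$ and
$B_m=B\lambda l$. They satisfy $\|K\|\le M_K$ and $m_l\le|l|\le M_l$ for known
positive $M_K,m_l,M_l$.
\end{assumption}

The sign of $l$ is known. Changing the signs of $u,\lambda,K,l$ if necessary, we
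take $l>0$. Then $\theta=(K,l)$ lies in
$\Omega=\{v\in\R^n:\|v\|\le M_K\}\times[m_l,M_l]$, and \eqref{eq:plant0} becomes
\begin{equation}\label{eq:plant}
\dot X=A_mX+B_m\,(u-K^\top X)/l .
\end{equation}
Fix $f_M>0$. Let $\mathcal R$ be the set of all states that \eqref{eq:target}
reaches from $X_{m_0}$ under continuous inputs bounded by $f_M$.

\begin{assumption}\label{as:target}
The matrix $A_m$ is Hurwitz, $f$ is continuous with $|f|\le f_M$, and
$\|x\|\le M_{x_m}<M_x$ for all $x\in\mathcal R$.
\end{assumption}

Choose any error tolerance $M_e\in(0,M_x-M_{x_m}]$, and define
\begin{equation}\label{eq:S}
S=\sup_{x\in\mathcal R}|K^\top x|
=\sup_{t\ge0}\Big(|K^\top e^{A_mt}X_{m_0}|
+f_M\int_0^t|K^\top e^{A_m\tau}B_m|\,\dd\tau\Big),\qquad U_0=S-lf_M .
\end{equation}

\begin{assumption}\label{as:act}
$M_u\ge U_0+\|K\|M_e$.
\end{assumption}

This implies $M_u>U_0$, also when $K=0$, since then $U_0<0$. It further gives
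\begin{equation}\label{eq:authority}
|K^\top(x+v)|\le M_u+lf_M\qquad\text{for }x\in\mathcal R,\ \|v\|\le M_e .
\end{equation}

\begin{remark}\label{rm:verify}
Since $S+\|K\|M_e\le M_KM_x$, the test \eqref{eq:oldtest} implies
Assumption~\ref{as:act}. The assumption need only hold at the true parameter, so
loose bounds $M_K,m_l$ do not call for a larger actuator. Its right-hand side is
convex in $(K,l)$. It can therefore be verified offline at the vertices of any
polytope known to contain $\theta$. Our controllers do not use $S$ or $U_0$.
\end{remark}

The ideal input, which makes $X_m$ a solution of \eqref{eq:plant}, and its
asymptotic peak are
\[
u^*=K^\top X_m+lf,\qquad U=\limsup|u^*(t)| .
\]
When $M_u>U_0$, we measure the shortfall of the actuator by
\begin{equation}\label{eq:deltastar}
\delta^*=\frac{\bar U-M_u}{\bar U-U_0}\in[0,1),\qquad \bar U=\max\{U,M_u\}.
\end{equation}
Thus $\delta^*=0$ exactly when $U\le M_u$.

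\begin{problem}\label{prob}
Find an adaptive controller that enforces \eqref{eq:constraints}, achieves
$X-X_m\to0$ whenever some input bounded by $M_u$ does, and otherwise bounds the
asymptotic error in terms of $\delta^*$.
\end{problem}

\section{Tracking under reference modification}\label{sec3}

In this section no particular controller is fixed. For a modified reference $w$
(denoted $f+g$ in \cite{CSN}), the modified target and its tracking error are
\begin{equation}\label{eq:modtarget}
\dot X_m^s=A_mX_m^s+B_mw,\quad X_m^s(0)=X_{m_0},\qquad E=X-X_m^s .
\end{equation}
By \eqref{eq:plant},
\begin{equation}\label{eq:Edot}
\dot E=A_mE+B_md,\qquad d=(u-K^\top X-lw)/l .
\end{equation}
We require that the reference be lowered only at the upper input limit and
raised only at the lower one:
\begin{equation}\label{eq:compl}
w(t)<f(t)\ \Rightarrow\ u(t)=M_u,\qquad
w(t)>f(t)\ \Rightarrow\ u(t)=-M_u .
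\end{equation}

\begin{lemma}\label{lm:key}
Let Assumptions~\ref{as:match} and \ref{as:target} hold, and let $M_u>U_0$.
Suppose that $u$ and $w$ are uniformly continuous, $|u|\le M_u$, $|w|\le f_M$,
\eqref{eq:compl} holds for all $t$, and $E\to0$. Then:
\begin{enumerate}
\item the original target is tracked with the bounds
\begin{equation}\label{eq:bound}
\limsup\|X-X_m\|\le2M_{x_m}\delta^*,\qquad\limsup|w-f|\le2f_M\delta^* ;
\end{equation}
\item if $U\le M_u$, then $X-X_m\to0$ and $u-u^*\to0$. If $U<M_u$, then also
$|u(t)|<M_u$ and $w(t)=f(t)$ for all large $t$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of statement 1]
The signals $X_m^s$, $E$ and $X$ are bounded and have bounded derivatives. Hence
$\dot E$ in \eqref{eq:Edot} is uniformly continuous, and Barbalat's lemma gives
$\dot E\to0$. Since $B_m\ne0$, we get $d\to0$, that is,
\begin{equation}\label{eq:asymp}
u=K^\top X_m^s+lw+o(1).
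\end{equation}

Let $\delta(t)$ be the fraction of the way from $f(t)$ to an end of
$[-f_M,f_M]$ at which $w(t)$ lies:
\[
\delta=\frac{f-w}{f_M+f}\ \text{ if }w<f,\qquad
\delta=\frac{w-f}{f_M-f}\ \text{ if }w>f,\qquad
\delta=0\ \text{ if }w=f .
\]
Because $|w|\le f_M$, each denominator is positive where it is used, and
$0\le\delta\le1$. Let $\Sigma$ be the set of $\sigma\in(0,1]$ such that
$\delta(t)\le\sigma$ for all large $t$. Then $1\in\Sigma$, and
$\inf\Sigma=\bar\delta:=\limsup\delta(t)$. We show that
$\bar\delta\le\delta^*$.

Fix $\sigma\in\Sigma$, and choose $T$ with $\delta\le\sigma$ on $[T,\infty)$.
Put $z=f+(w-f)/\sigma$ on $[T,\infty)$ and $z=z(T)$ on $[0,T]$. Then $z$ is
continuous and $|z|\le f_M$. The response $Z$ of \eqref{eq:target} to $z$
therefore stays in $\mathcal R$. Since $w=(1-\sigma)f+\sigma z$ on $[T,\infty)$
and $A_m$ is Hurwitz,
\begin{equation}\label{eq:split}
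X_m^s=(1-\sigma)X_m+\sigma Z+o(1).
\end{equation}
Substituting in \eqref{eq:asymp} gives
\[
u=(1-\sigma)u^*+\sigma(K^\top Z+lz)+o(1).
\]
Consider the times $t\ge T$ at which $w<f$. At these times $u=M_u$ by
\eqref{eq:compl}. Using $|u^*|\le\bar U+o(1)$ and $|K^\top Z|\le U_0+lf_M$, we
obtain
\begin{equation}\label{eq:keyineq}
M_u-(1-\sigma)\bar U-\sigma U_0\ \le\ l\sigma(f_M+z)+o(1).
\end{equation}
By \eqref{eq:deltastar}, the left-hand side equals
$(\sigma-\delta^*)(\bar U-U_0)$. On the right-hand side,
\[
\sigma(f_M+z)=(\sigma-\delta)(f_M+f)\le2f_M(\sigma-\delta).
\]
With $\kappa=(\bar U-U_0)/(2lf_M)>0$, inequality \eqref{eq:keyineq} thus yields
$\delta\le\sigma-\kappa(\sigma-\delta^*)+o(1)$. Reversing signs gives the same
inequality at the times when $w>f$. At all other times $\delta=0$. Therefore
\begin{equation}\label{eq:contract}
\limsup\delta(t)\le\max\{0,\ \sigma-\kappa(\sigma-\delta^*)\}
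\qquad\forall\,\sigma\in\Sigma .
\end{equation}
Letting $\sigma\to\bar\delta$ in $\Sigma$, we find
$\bar\delta\le\max\{0,\bar\delta-\kappa(\bar\delta-\delta^*)\}$. This is
impossible if $\bar\delta>\delta^*$, so $\bar\delta\le\delta^*$.

The second bound in \eqref{eq:bound} follows from $|w-f|\le2f_M\delta$. By
\eqref{eq:split} and $E\to0$, we have $X-X_m=\sigma(Z-X_m)+o(1)$. Hence
$\limsup\|X-X_m\|\le2M_{x_m}\sigma$ for every $\sigma\in\Sigma$, which gives the
first bound.
\end{proof}

\begin{proof}[Proof of statement 2]
If $U\le M_u$, then $\delta^*=0$. So $X-X_m\to0$ and $w-f\to0$, and
\eqref{eq:asymp} gives $u-u^*\to0$. If $U<M_u$, it follows that $|u|<M_u$ for
large $t$, and then $w=f$ by \eqref{eq:compl}.
\end{proof}

\begin{remark}
The number $\delta(t)$ is the gauge of $[-f_M,f_M]$ centered at $f(t)$.
Blanchini and Miani \cite{BlMi} used re-centered gauges of an invariant set of
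states to construct tracking controllers for known plants. Here the gauge is
applied to the reference, in order to analyze a given loop. The usual small-gain
argument is not available. If $A$ has an eigenvalue $s_0$ with
$\operatorname{Re}s_0\ge0$, then $K^\top(s_0I-A_m)^{-1}B_m/l=-1$, so the linear
part of the loop has gain at least one.
\end{remark}

The next two results show that the conclusions of Lemma~\ref{lm:key} cannot be
improved in general.

\begin{proposition}\label{pr:nec}
Let Assumptions~\ref{as:match} and \ref{as:target} hold, and let $f$ be
uniformly continuous. If a measurable input with $|u|\le M_u$ achieves
$X-X_m\to0$ from some initial state, then $U\le M_u$.
\end{proposition}

\begin{proof}
We have $\frac{\dd}{\dd t}(X-X_m)=A(X-X_m)+B_m(u-u^*)/l$. Integration shows
that, for each $\tau>0$, the mean of $u-u^*$ over $[t,t+\tau]$ tends to zero.
Hence $U\le M_u+\sup_{|t-t'|\le\tau}|u^*(t)-u^*(t')|$. As $u^*$ is uniformly
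continuous, the claim follows on letting $\tau\to0$.
\end{proof}

For $a,b>0$, consider the first-order plant and target
\begin{equation}\label{eq:scalar}
\dot x=ax+u,\qquad\dot x_m=-bx_m+f,\qquad f_M=b,\qquad x(0)=x_m(0)=x_0\in[0,1].
\end{equation}
Here $K=-(a+b)$, $l=1$, $M_{x_m}=1$, $U_0=a$ and $u^*=\dot x_m-ax_m$. If
$M_u>a$, then Assumption~\ref{as:act} holds for small $M_e$. Call a controller
for \eqref{eq:scalar} \emph{causal} if its input on each interval $[0,t]$ is
determined by $f$ on $[0,t]$. Such a controller may know the plant.

\begin{proposition}\label{pr:sharp}
The following hold for \eqref{eq:scalar}.
\begin{enumerate}
\item Let $M_u\le U_0$, $x_0=1$ and $f=0$, so that $U=0$. No input with
$|u|\le M_u$ achieves $x-x_m\to0$. If $M_u<U_0$, no such input keeps $x$
bounded.
\item Let $a<M_u<U_1$ and $c<2$. There are $b$ and $x_0$ with the following
property. Suppose that a causal controller with $|u|\le M_u$ achieves
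$x-x_m\to0$ for all Lipschitz references with $|f|\le f_M$ and $U\le M_u$. Then
for some Lipschitz reference with $|f|\le f_M$ and $U=U_1$, it gives
$\limsup|x-x_m|\ge cM_{x_m}\delta^*$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of statement 1]
We have $\frac{\dd}{\dd t}(x-1)\ge a(x-1)+a-M_u$. So $x\ge1$ while $x_m\to0$,
and $x\to\infty$ if $M_u<a$.
\end{proof}

\begin{proof}[Proof of statement 2]
For small $\eps>0$, take $x_0=1-\eps$ and $b=(U_1+a)/\eps$. Any path $x_m$ with
$|x_m|\le x_0$ and $|\dot x_m|\le U_1+a$ has $f=\dot x_m+bx_m$ bounded by $f_M$.
We define one such path, which we call an excursion.

Start at $x_0$ and let $\dot x_m=\beta(t)(ax_m-U_1)$. First $\beta$ rises
linearly from $0$ to $1$ in time $\eps$. This brings $x_m$ to a value $q<x_0$
with $q=1-O(\eps)$. Next $\beta=1$ until $x_m=-q$. Then $\beta$ falls linearly
to $0$, quickly enough that $x_m\ge-x_0$. Finally $x_m$ returns smoothly to rest
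at $x_0$ in finite time, with $|\dot x_m|\le U_1-a$. Along the excursion $f$ is
Lipschitz and $|u^*|\le U_1$, with $u^*=-U_1$ while $\beta=1$.

A target that makes finitely many excursions and otherwise rests at $x_0$ has
$U=ax_0<M_u$. The error $\tilde x=x-x_m$ then tends to zero, so we can start a
further excursion at a later time at which $|\tilde x|\le\eps$. By causality
this does not alter the past. Repeating the step gives a Lipschitz reference
with infinitely many excursions and $U=U_1$.

Since $\dot{\tilde x}=a\tilde x+u-u^*$, we have $\tilde x=O(\eps)$ when the
phase $\beta=1$ begins. Put $\rho=(U_1-M_u)/(U_1-aq)$. During this phase
$u\ge-M_u$ gives
\[
\frac{\dd}{\dd t}\big[\tilde x-\rho(q-x_m)\big]
\ge a\big[\tilde x-\rho(q-x_m)\big].
\]
The phase lasts at most $2/(U_1-a)$, so at its end
$\tilde x\ge2q\rho-O(\eps)=2\delta^*-O(\eps)$. The implied constants depend only
on $a$, $M_u$ and $U_1$. It remains to choose $\eps$ small.
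\end{proof}

\section{MRAC under state and input constraints}\label{sec4}

We now construct controllers that meet the hypotheses of Lemma~\ref{lm:key}.
Let $\hat\theta=(\hat K,\hat l)\in\Omega$ be a parameter estimate, and put
$\tilde\theta=\hat\theta-\theta$. Let $\hat X$ be the state or an estimate of
it. Define
\begin{equation}\label{eq:law}
u=\sat_{M_u}\big(\hat K^\top\hat X+\hat lf\big),\qquad
w=\sat_{f_M}\Big(\frac{u-\hat K^\top\hat X}{\hat l}\Big),\qquad
\phi=(\hat X,w),\qquad\xi=\hat\theta^\top\phi-u .
\end{equation}
The second saturation is absent in \cite{CSN}. The signal $\xi$ records how much
it removes.

\begin{lemma}\label{lm:static}
Let $|f|\le f_M$. Then \eqref{eq:law} satisfies \eqref{eq:compl}. If
$|\hat K^\top\hat X|\le M_u+\hat lf_M$, then $\xi=0$. If
$|K^\top\hat X|\le M_u+lf_M$, then
\begin{equation}\label{eq:xi}
\xi\,\tilde\theta^\top\phi\ge\xi^2 .
\end{equation}
\end{lemma}

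\begin{proof}
Let $w_0=(u-\hat K^\top\hat X)/\hat l$. If $w_0<f$, then
$u<\hat K^\top\hat X+\hat lf$, so $u=M_u$. Likewise $w_0>f$ gives $u=-M_u$.
Since $w$ lies between $f$ and $w_0$, \eqref{eq:compl} follows.

Next, $\xi=\hat l(w-w_0)$. If $\xi>0$, then $w_0<-f_M\le f$, so $w=-f_M$ and
$u=M_u$. Hence
\[
\xi=\hat K^\top\hat X-\hat lf_M-M_u,\qquad
\tilde\theta^\top\phi-\xi=u-\theta^\top\phi=M_u+lf_M-K^\top\hat X .
\]
These identities and their mirror images for $\xi<0$ give the other two claims.
\end{proof}

Let $\Proj(\hat\theta,v)$ be the Euclidean projection of $v$ onto the tangent
cone of $\Omega$ at $\hat\theta$. This is the projection used in \cite{CSN}. Let
$\Gamma=\operatorname{diag}(\Gamma_KI_n,\Gamma_l)$ with $\Gamma_K,\Gamma_l>0$.
Since $\Omega$ is a product of two convex sets and contains $\theta$,
\begin{equation}\label{eq:proj}
\|\Proj(\hat\theta,v)\|\le\|v\|,\qquad
\tilde\theta^\top\Gamma^{-1}\Proj(\hat\theta,v)\le\tilde\theta^\top\Gamma^{-1}v .
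\end{equation}
Apart from the projection, the closed loops below have right-hand sides that are
continuous in $t$ and locally Lipschitz in the state, uniformly in $t$. They are
thus locally Lipschitz perturbations of the evolution generated by the normal
cone of $\Omega$. Such a system has a unique maximal locally absolutely
continuous solution with $\hat\theta(t)\in\Omega$, and this solution is global
if it stays in a compact subset of the domain \cite[Chapter III]{Brezis}.
Differential inequalities are understood to hold almost everywhere.

In the rest of this section $\hat X=X$. Choose symmetric $P,Q>0$ with
$A_m^\top P+PA_m=-Q$, and let
\[
M=M_e\sqrt{\lambda_{\min}(P)},\qquad
\omega=\frac{M^2}{(M^2-E^\top PE)^2},\qquad
k\ge\frac{2}{m_l}B_m^\top PQ^{-1}PB_m .
\]
The update law is the barrier law of \cite{CSN} with the additional term $k\xi$:
\begin{equation}\label{eq:update}
\dot{\hat\theta}=\Proj\big(\hat\theta,\,-\omega\,(2E^\top PB_m+k\xi)\,\Gamma\phi\big),
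\qquad\hat\theta(0)\in\Omega .
\end{equation}
The following theorem solves Problem~\ref{prob} for uniformly continuous
references.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:match}--\ref{as:act} hold, and let
$E(0)^\top PE(0)<M^2$. Under \eqref{eq:modtarget}, \eqref{eq:law} and
\eqref{eq:update} with $\hat X=X$:
\begin{enumerate}
\item the solution exists for all $t\ge0$, with $\hat\theta(t)\in\Omega$ and
$|w(t)|\le f_M$;
\item $\|X(t)\|<M_x$ and $|u(t)|\le M_u$ for all $t\ge0$;
\item $X-X_m^s\to0$.
\end{enumerate}
If $f$ is uniformly continuous, then in addition:
\begin{enumerate}\setcounter{enumi}{3}
\item $\limsup\|X-X_m\|\le2M_{x_m}\delta^*$ and $\limsup|w-f|\le2f_M\delta^*$;
\item $X-X_m\to0$ if and only if $U\le M_u$, and then $u-u^*\to0$. If $U<M_u$,
saturation and reference modification cease after a finite time. If $U>M_u$, no
input bounded by $M_u$ achieves $X-X_m\to0$.
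\end{enumerate}
\end{theorem}

\begin{proof}[Proof of statements 1 and 2]
Consider the maximal solution in the domain $E^\top PE<M^2$. By \eqref{eq:law},
$|u|\le M_u$ and $w$ is continuous with $|w|\le f_M$. So $X_m^s\in\mathcal R$.
Also $\|E\|<M_e$, and hence $\|X\|<M_x$. By \eqref{eq:authority} and
Lemma~\ref{lm:static}, inequality \eqref{eq:xi} holds. We use the BLF of
\cite{CSN},
\[
V=\frac{E^\top PE}{M^2-E^\top PE}+\frac1{2l}\tilde\theta^\top\Gamma^{-1}\tilde\theta .
\]
In \eqref{eq:Edot} we have $ld=\tilde\theta^\top\phi-\xi$. Write
$\mu=E^\top PB_m$. Then \eqref{eq:proj} and \eqref{eq:xi} give
\begin{align}
\dot V&\le\omega\Big[-E^\top QE+\frac{2\mu}{l}(\tilde\theta^\top\phi-\xi)
-\frac{2\mu+k\xi}{l}\,\tilde\theta^\top\phi\Big]\notag\\
&\le\omega\Big[-E^\top QE-\frac{2\mu\xi+k\xi^2}{l}\Big]
\le\omega\Big[-E^\top QE+\frac{\mu^2}{kl}\Big]
\le-\frac\omega2E^\top QE .\label{eq:Vdot}
\end{align}
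The last step uses $\mu^2\le(E^\top QE)(B_m^\top PQ^{-1}PB_m)$ and the choice of
$k$. It follows that $E^\top PE\le M^2V(0)/(1+V(0))$. The solution thus stays in
a compact subset of the domain, and it is global.
\end{proof}

\begin{proof}[Proof of statement 3]
Since $\omega\ge M^{-2}$, \eqref{eq:Vdot} gives $E\in L^2$. Both $E$ and
$\dot E$ are bounded. Barbalat's lemma, applied to $\int_0^t\|E\|^2$, gives
$E\to0$.
\end{proof}

\begin{proof}[Proof of statements 4 and 5]
Along the solution $\omega$, $\phi$ and $\xi$ are bounded, so $\hat\theta$ is
Lipschitz in time. So is $X$. The map $(\hat\theta,X,f)\mapsto(u,w)$ is
Lipschitz on bounded sets because $\hat l\ge m_l$. Hence $u$ and $w$ are
uniformly continuous. They satisfy \eqref{eq:compl} by Lemma~\ref{lm:static}.
The claims now follow from Lemma~\ref{lm:key} and Proposition~\ref{pr:nec}.
\end{proof}

Removing $\sat_{f_M}$ from \eqref{eq:law} makes $\xi=0$. With
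$M_e=M_x-M_{x_m}$, what remains is the controller of \cite[Theorem 2]{CSN}.

\begin{corollary}\label{co:source}
Let Assumptions~\ref{as:match} and \ref{as:target} hold, let $f$ be uniformly
continuous, and let $\hat\theta(0)\in\Omega$ and $E(0)^\top PE(0)<M^2$.
Statements 1--5 hold for the controller of \cite[Theorem 2]{CSN} in each of the
following cases:
\begin{enumerate}
\item[(a)] the test \eqref{eq:oldtest} holds;
\item[(b)] $M_u>U_0$, and the hypothesis $|\hat K^\top X|\le M_u+\hat lf_M$ of
that theorem holds along the solution.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), Theorem~\ref{th:main} applies by Remark~\ref{rm:verify}. It gives
$|\hat K^\top X|\le M_KM_x\le M_u+\hat lf_M$. So $\xi\equiv0$ by
Lemma~\ref{lm:static}, and the two closed loops have the same solution. In case
(b), Lemma~\ref{lm:static} shows that the solution satisfies \eqref{eq:law} and
\eqref{eq:update} with $\xi\equiv0$. The proof of Theorem~\ref{th:main} used
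Assumption~\ref{as:act} only to obtain $M_u>U_0$ and \eqref{eq:xi}, and the
latter is now trivial.
\end{proof}

\begin{remark}
We neither assume nor prove that $\hat\theta\to\theta$. The controller decides
when to saturate from its estimates, yet the outcome is governed by the true
ideal input. The reason is that \eqref{eq:compl} and \eqref{eq:asymp} contain no
estimates. Also, as $M_e\to0$, the actuator level in Assumption~\ref{as:act}
tends to $U_0$. By Proposition~\ref{pr:sharp}, this level cannot be lowered in
general, even for a known plant.
\end{remark}

\subsection{Effect of several inputs}

Let $B_m=[b_1\ \cdots\ b_m]$ have full column rank, and replace \eqref{eq:plant}
by
\begin{equation}\label{eq:multi}
\dot X=A_mX+\sum_{i=1}^mb_i\,(u_i-K_i^\top X)/l_i,\qquad
\theta_i=(K_i,l_i)\in\Omega .
\end{equation}
The bounds are now $|u_i|\le M_{u,i}$ and $|f_i|\le f_{M,i}$, and $\mathcal R$
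is the reachable set for this box of references. Define $U_{0,i}$, $U_i$ and
$\delta_i^*$ as before, from $S_i=\sup_{\mathcal R}|K_i^\top x|$ and
$u_i^*=K_i^\top X_m+l_if_i$. Use \eqref{eq:law} and \eqref{eq:update} in each
channel, with $b_i$ in place of $B_m$ and
$k\ge\frac2{m_l}\sum_ib_i^\top PQ^{-1}Pb_i$.

\begin{theorem}\label{th:multi}
For \eqref{eq:multi}, let Assumption~\ref{as:target} hold with a uniformly
continuous $f$. Let Assumption~\ref{as:act} hold in each channel, and let
$E(0)^\top PE(0)<M^2$. Then $\|X(t)\|<M_x$ and $|u_i(t)|\le M_{u,i}$ for all
$t\ge0$, and
\[
\limsup\|X-X_m\|\le2M_{x_m}\max_i\delta_i^* .
\]
Moreover, $X-X_m\to0$ if and only if $U_i\le M_{u,i}$ for every $i$.
\end{theorem}

\begin{proof}
Include one parameter term per channel in $V$. In \eqref{eq:Vdot}, the term
$\mu^2/(kl)$ becomes $\sum_i(E^\top Pb_i)^2/(kl_i)\le\frac12E^\top QE$. The
constraints, the convergence $E\to0$ and the uniform continuity of $u$ and $w$
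follow as before. Since $B_m$ has full column rank, \eqref{eq:asymp} and
Proposition~\ref{pr:nec} hold in each channel. In the proof of
Lemma~\ref{lm:key}, define $\Sigma$ and $\bar\delta$ from
$\delta=\max_i\delta_i$. Then \eqref{eq:split} is unchanged, and
\eqref{eq:contract} holds for each $\delta_i$ with its own $\kappa_i$ and
$\delta_i^*$. Applying it to an index with $\limsup\delta_i=\bar\delta$ gives
$\bar\delta\le\max_i\delta_i^*$. The bound follows from \eqref{eq:split}.
\end{proof}

\section{Output feedback MRAC under state and input constraints}\label{sec5}

We return to a single input and suppose that only $y=CX$ is measured, where the
matrix $C$ is known. The initial state $X_0$ is unknown. Put
$G(s)=(sI-A_m)^{-1}B_m$ and $W(s)=CG(s)$.

\begin{assumption}\label{as:minphase}
$W(s)\ne0$ whenever $\operatorname{Re}s\ge0$.
\end{assumption}

State feedback does not move invariant zeros, so this is the minimum-phase
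condition on the plant, expressed through known matrices. Write $W=N/D$ with
$D(s)=\det(sI-A_m)$. The greatest common divisor $N_0$ of the entries of $N$ has
no root in the closed right half-plane. By B\'ezout's identity, there is a
polynomial row $N_1$ with $N_1N=N_0$. Then $L=DN_1/N_0$ has no pole in the
closed right half-plane, and $LW=1$. Fix an integer $r\ge1$ such that $L(s)/s^r$
is proper. For a scalar output one can take $L=1/W$, with $r$ the relative
degree.

For $\eps\in(0,1]$, let
\[
F(s)=(\eps s+1)^{-r},\qquad\chi(t)=\min\{1,\max\{0,\,t/\sqrt\eps-1\}\}.
\]
The controller consists of the modified target in \eqref{eq:modtarget}, the law
\eqref{eq:law}, and
\begin{gather}
\hat d=\chi\cdot(FL)[y-CX_m^s],\qquad\hat E=G[\hat d],\qquad
\hat X=X_m^s+\hat E,\label{eq:obs}\\
\zeta=\big(F[X_m^s]+\hat E,\ F[w]+\hat d\big),\qquad
p=\hat\theta^\top\zeta-F[u],\label{eq:pred}\\
\dot{\hat\theta}=\Proj\big(\hat\theta,\,-(p\zeta+\xi\phi)/\eps\big),\qquad
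\hat\theta(0)\in\Omega .\label{eq:update2}
\end{gather}
It is finite dimensional, has no algebraic loop and uses no probing signal. The
filter $FL$ is a disturbance observer \cite{ShJo} for the signal $d$ in
\eqref{eq:Edot}. The factor $\chi$ discards the initial peaking that is typical
of high-gain observers \cite{EsKh}.

We need two standard estimates. The first is a form of the swapping lemma
\cite{IoSu}.

\begin{lemma}\label{lm:filter}
Let $a$ be Lipschitz and $v$ be continuous on $[0,T]$. Then
\[
\|a^\top F[v]-F[a^\top v]\|_{L^2}\le r\eps\|\dot a\|_{L^2}\|v\|_{L^\infty}.
\]
If $a(0)=0$, then $\|a-F[a]\|_{L^q}\le r\eps\|\dot a\|_{L^q}$ for $q=2,\infty$.
Moreover, $F$ has gain at most one in both norms.
\end{lemma}

\begin{proof}
The impulse response $h_\eps(\tau)=\eps^{-r}\tau^{r-1}e^{-\tau/\eps}/(r-1)!$ is
nonnegative, with integral $1$ and first moment $r\eps$. This gives the last
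claim. At time $t$, the first difference equals
\[
\int_0^th_\eps(\tau)\,(a(t)-a(t-\tau))^\top v(t-\tau)\,\dd\tau .
\]
Extend $a$ by $a(0)$ to negative times. If $a(0)=0$, the second difference
equals $\int_0^\infty h_\eps(\tau)(a(t)-a(t-\tau))\,\dd\tau$. Both estimates
follow from Minkowski's inequality and
$\|a-a(\cdot-\tau)\|_{L^q}\le\tau\|\dot a\|_{L^q}$.
\end{proof}

\begin{theorem}\label{th:out}
Let Assumptions~\ref{as:match}--\ref{as:minphase} hold. There is a constant
$c_*\ge1$, depending only on the known data
$A_m,B_m,C,L,r,\Omega,M_x,M_u,f_M$, with the following property. If
$\eps\in(0,1]$ and
\begin{equation}\label{eq:small}
c_*\big(\eps^{1/4}+\|X_0-X_{m_0}\|\big)<M_e,
\end{equation}
then statements 1--3 of Theorem~\ref{th:main} hold under the controller
\eqref{eq:law}, \eqref{eq:obs}--\eqref{eq:update2}. If $f$ is uniformly
continuous, so do statements 4 and 5.
\end{theorem}

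\begin{proof}[Proof of statements 1 and 2]
Put $E_0=X_0-X_{m_0}$ and $\eta=\eps^{1/4}+\|E_0\|$. Since $c_*\ge1$, we have
$\|E_0\|<M_e\le M_x$. Let $[0,T_*)$ be the maximal interval on which the solution
exists with $\|E\|<M_e$ and $\|\hat E\|<M_e$. Signal norms are taken over
$[0,T]$ for an arbitrary $T<T_*$. The constants $c,c_1,c_2$ depend only on the
data listed in the theorem, and $c$ may change from line to line. On $[0,T_*)$ we
have $|u|\le M_u$, $|w|\le f_M$ and $X_m^s\in\mathcal R$. Hence $X$, $\phi$,
$\xi$, $d$ and $\dot E$ are bounded by $c$.

\emph{Step 1: the observer errors.} By \eqref{eq:Edot},
$y-CX_m^s=W[d]+Ce^{A_mt}E_0$. Therefore
\[
(FL)[y-CX_m^s]=F[d]+\nu,
\]
where $\nu$ has Laplace transform $F(s)L(s)C(sI-A_m)^{-1}E_0$. The row
$L(s)C(sI-A_m)^{-1}$ is the sum of a stable strictly proper part and a polynomial
of degree at most $r-1$. The first part contributes to $\nu$ a signal whose $L^2$
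and $L^\infty$ norms are at most $c\|E_0\|$. The polynomial contributes a
combination of $h_\eps,\dots,h_\eps^{(r-1)}$, which is bounded by
$c\|E_0\|\eps^{-r}e^{-t/(2\eps)}$. Now $\chi=0$ on $[0,\sqrt\eps]$, and
$\eps^{-r}e^{-1/(2\sqrt\eps)}$ is bounded for $\eps\in(0,1]$. So both norms of
$\chi\nu$ are at most $c\|E_0\|$.

Define $\Delta=(\Delta_1,\Delta_2)$ by
\[
\Delta_2=\hat d-F[d]=(\chi-1)F[d]+\chi\nu,\qquad
\Delta_1=\hat E-F[E]=G[\Delta_2]-F[e^{A_mt}E_0].
\]
The function $\chi-1$ vanishes after time $2\sqrt\eps$, and the impulse response
of $G$ lies in $L^1\cap L^2$. Thus
\begin{equation}\label{eq:Delta}
\|\Delta_2\|_{L^\infty}\le c,\qquad
\|\Delta\|_{L^2}+\|\Delta_1\|_{L^\infty}\le c\eta .
\end{equation}

\emph{Step 2: the parameter estimate.} Let $\psi=(X,w+d)$, so that
$u=\theta^\top\psi$ by \eqref{eq:Edot}. From \eqref{eq:pred},
\[
\zeta=F[\psi]+\Delta,\qquad p=\tilde\theta^\top\zeta+\theta^\top\Delta .
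\]
In particular $\|\zeta\|_{L^\infty}\le c$. Since $\|\hat E\|<M_e$,
\eqref{eq:authority} and Lemma~\ref{lm:static} give \eqref{eq:xi}. With
\eqref{eq:proj} and \eqref{eq:update2}, we obtain
\[
\frac\eps2\frac{\dd}{\dd t}\|\tilde\theta\|^2
\le-p(p-\theta^\top\Delta)-\xi^2
\le-\frac{p^2}2-\xi^2+\frac{(\theta^\top\Delta)^2}2 .
\]
Integrate, and use \eqref{eq:Delta} and $\sqrt\eps\le\eta$. Since also
$\eps\|\dot{\hat\theta}\|\le c(|p|+|\xi|)$, the result is
\begin{equation}\label{eq:energy}
\|p\|_{L^2}+\|\xi\|_{L^2}+\eps\|\dot{\hat\theta}\|_{L^2}\le c\eta .
\end{equation}

\emph{Step 3: closing the loop.} We have $u=\hat\theta^\top\phi-\xi$ and
$\zeta-F[\phi]=(\hat E-F[\hat E],\,\hat d)$. Substituting in \eqref{eq:pred}
gives
\[
p=\hat l\hat d+\hat K^\top(\hat E-F[\hat E])
+\big(\hat\theta^\top F[\phi]-F[\hat\theta^\top\phi]\big)+F[\xi].
\]
Here $\hat E(0)=0$ and $\|\dot{\hat E}\|_{L^2}\le c\|\hat d\|_{L^2}$.
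Lemma~\ref{lm:filter} and \eqref{eq:energy} therefore yield
\[
m_l\|\hat d\|_{L^2}\le c\eta+c_1\eps\|\hat d\|_{L^2}.
\]
By \eqref{eq:small}, $\eps<(M_x/c_*)^4$. Take $c_*$ so large that this forces
$c_1\eps\le m_l/2$. Then $\|\hat d\|_{L^2}\le c\eta$, and so
$\|\hat E\|_{L^\infty}\le c\eta$. Lemma~\ref{lm:filter}, applied to $E-E_0$,
gives
\[
\|E-F[E]\|_{L^\infty}\le\|E_0\|+r\eps\|\dot E\|_{L^\infty}\le c\eta .
\]
Since $F[E]=\hat E-\Delta_1$, we conclude that
$\max\{\|E\|_{L^\infty},\|\hat E\|_{L^\infty}\}\le c_2\eta$.

Take also $c_*\ge c_2$. The last bound is then smaller than $M_e$ and
independent of $T$. All filter states are bounded on $[0,T_*)$, because the
filters are stable and have bounded inputs. If $T_*$ were finite, the solution
and both strict inequalities would extend beyond it. Hence $T_*=\infty$, and
$\|X\|<M_{x_m}+M_e\le M_x$ for all time.
\end{proof}

\begin{proof}[Proof of statements 3, 4 and 5]
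The estimates above give $F[d]=\hat d-\Delta_2\in L^2[0,\infty)$. As $G$ is
stable and strictly proper, $F[E]=G[F[d]]+F[e^{A_mt}E_0]\to0$. Put
$Y_j=(\eps s+1)^{-j}[E]$ for $0\le j\le r$. Each $Y_j$ is bounded and Lipschitz,
so $\dot Y_j=(Y_{j-1}-Y_j)/\eps$ is uniformly continuous for $j\ge1$. By
Barbalat's lemma, $Y_j\to0$ implies $Y_{j-1}\to0$. Starting from $Y_r=F[E]$, we
arrive at $E=Y_0\to0$.

Finally, $\hat\theta$ and $\hat X$ have bounded derivatives. If $f$ is uniformly
continuous, then so are $u$ and $w$. Lemmas~\ref{lm:key} and \ref{lm:static} and
Proposition~\ref{pr:nec} give statements 4 and 5.
\end{proof}

\begin{remark}
Assumption~\ref{as:minphase} cannot be dropped if arbitrary bounds $M_K$ are
allowed. Suppose that $n\ge2$, that $(A_m,B_m)$ is controllable, and that
$W(s_0)=0$ with $\operatorname{Re}s_0\ge0$. Pole placement gives a $K$ for which
$s_0$ is an eigenvalue of $A=A_m-B_mK^\top/l$. Its eigenvector is a multiple of
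$G(s_0)$ and hence lies in the kernel of $C$. There are then initial states
arbitrarily close to $X_{m_0}$ that produce the same output, while the difference
of their trajectories does not tend to zero. No output feedback makes all of them
converge to the same target, however large $M_u$ is.
\end{remark}

\section{Numerical example}\label{sec6}

We evaluate our conditions on the unstable plant of \cite[Section 5]{CSN}. The
decimals below are rounded values of closed-form expressions, and no simulation
is involved. The data are
\[
A_m=\begin{bmatrix}-2&1.5&1.1\\-1.2&-1.7&-0.6\\-0.5&1&-1.9\end{bmatrix},\quad
B_m=\begin{bmatrix}0.5\\0\\1\end{bmatrix},\quad
K=\begin{bmatrix}-6\\2\\-3\end{bmatrix},\quad
X_0=X_{m_0}=\begin{bmatrix}0.3\\-0.2\\0.2\end{bmatrix},
\]
with $l=2$, $M_K=10$, $m_l=1$, $M_l=4$, $M_x=2$, $M_{x_m}=1.9$, $f_M=2.4$ and
$f(t)=1.4\sin2t+\sin2.5t$.

The test \eqref{eq:oldtest} requires $M_u\ge17.6$. Even with the exact values
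$\|K\|=7$ and $l=2$ in place of the bounds, it requires $M_u\ge9.2$. The estimate
of the reference modification in \cite{CSN} vanishes only for $M_u\ge29.6$.

Here $D(s)=s^3+5.6s^2+13.38s+12.885$, and
\[
K^\top e^{A_mt}B_m\approx0.100\,e^{-2.171t}-7.253\,e^{-1.715t}\sin(1.731t+0.999).
\]
This function has $L^1$ norm about $3.40$, and \eqref{eq:S} gives $S\approx8.15$
and $U_0\approx3.35$. At the true parameter, Assumption~\ref{as:act} thus holds
for $M_u\ge4.06$ if $M_e=0.1$, and for $M_u\ge3.43$ if $M_e=0.01$. These levels
guarantee the constraints for every continuous reference bounded by $f_M$. They
do not cover the value $M_u=3$, which is checked in \cite{CSN} along one
simulated trajectory.

The transfer function from $f$ to $u^*$ is
$2(s^3+2.6s^2-1.695s-5.5425)/D(s)$. The two steady-state sinusoids in $u^*$ have
amplitudes about $2.608$ and $2.076$, so $U<4.7$. By Theorem~\ref{th:main}, for
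every $M_u\ge4.7$ the reference modification stops in finite time and the
original target is tracked asymptotically.

If only the second state is measured, then $W(s)=-(1.2s+3.51)/D(s)$. This is
minimum phase with relative degree two. Theorem~\ref{th:out} gives the same
conclusions, at the same actuator levels, for all sufficiently small $\eps$.

\section{Conclusions}\label{sec7}

Under an offline actuator condition weaker than that of \cite{CSN}, and for
uniformly continuous references and admissible initial errors, the controllers
above enforce both constraints and recover the original target whenever any
admissible input can. In the remaining cases the asymptotic error is at most
$2M_{x_m}\delta^*$, and first-order plants show that the factor $2$ is optimal
among causal controllers with this recovery property. For minimum-phase plants
and small initial errors, output measurements suffice.

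The analysis assumes constant parameters and exact measurements, and it gives no
rate of convergence. The output feedback design uses fast filters and fast
adaptation, and we have not optimized $c_*$. Its tolerance to noise, and the
treatment of non-minimum-phase plants with small parameter sets, remain to be
studied.

\end{document}
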